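# The Optimal Regret–Communication Trade-off for Gossiping Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that play the same stochastic bandit and pull messages from random contacts, drawn from a gossip matrix $P$. Each agent may make $B_t$ pulls by time $t$, at times of its choosing. Earlier work showed that a budget of at least logarithmic growth gives a linear speed-up on every connected network. We characterize the optimal asymptotic regret for every budget and every connected network. The critical budgets are $B_t\sim b\ln\ln t$. Let $\rho^*$ be the optimal total regret divided by that of a centralized learner. We give a formula, in terms of $b$ and a combinatorial broadcast cost of $P$, that determines $\ln\rho^*$ up to a universal factor. On the complete graph we determine $\rho^*$ itself within a factor $2e$ and find a phase transition. The best speed-up is bounded in $N$ for $b<1$, of order $\ln N$ for $b=1$, and of order $N^{1-1/b}\ln N$ for $b>1$. On the ring, the speed-up is linear for every $b>0$. More generally, we prove that strong spectral expansion forces large regret at critical budgets. The lower bounds allow messages of any length, while the algorithm uses $O(\log(NK))$-bit messages.

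## 1. Introduction

Agents that face the same Multi Armed Bandit (MAB) can share the cost of exploration, provided that they communicate. Chawla, Sankararaman, Ganesh and Shakkottai [1] showed that occasional gossip is enough. Their GosInE algorithm divides each agent's regret by a factor of order $N$, when there are at least $N$ arms, under a budget of at least logarithmic growth. Newton, Ganesh and Reeve [2] later matched the centralized Lai–Robbins constant under polynomial budgets. The lower bounds in both papers ignore the communication constraints. They therefore leave open how much gossip is necessary, and which networks make the best use of it. This paper answers both questions.

**Model Overview** - We use the model of [1]. In each time slot every agent plays an arm, and may then spend one unit of its budget on an *information pull* from a random contact. An agent chooses when to pull, but not whom it reaches. The horizon is unknown.

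**Model Motivations** - The model describes servers or users that poll their peers under a quota. No peer can raise an alarm when it finds a better arm. Between pulls, an agent must either rely on ageing evidence or explore at its own expense.

**Key Contributions:**

**1. The Trade-off on Every Network** - We define a broadcast cost $\kappa_k(P)$, the expected number of pulls per agent needed to spread a message from $k$ sources when the pulls are optimally timed. Let $b=\liminf_t B_t/\ln\ln t$. For $0<b<\infty$ we prove that

$$\ln\rho^*\;\asymp\;\inf_{k\ge1}\Big\{\ln k+\frac{\kappa_k(P)}{b}\Big\},$$

with universal constants (Theorem 2). Collaboration is useless when $b=0$, and it matches centralized learning exactly when $b=\infty$.

**2. A Phase Transition** - On the complete graph we find $\rho^*$ within a factor $2e$ for all $N$ and $b$, with a transition at $b=1$. When $b$ is proportional to $\ln N$, we find the exact limit of $\rho^*$ (Theorem 3).

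**3. Expansion Increases Regret** - In [1], the network affects only a second order term, and better connectivity improves that term. At critical budgets the network affects the leading term, and the comparison reverses. The ring beats the complete graph by a factor that can be of order $N$, and every strong expander suffers a similar loss (Theorem 4).

All results concern the coefficient of $\ln T$ in the regret. The limit $T\to\infty$ is taken before any limit in $N$.

## 2. Problem Setup

**Arms of the MAB** - There are $N\ge2$ agents and $K\ge2$ Bernoulli arms, with means $\mu_a\in(0,1)$ and a unique best arm. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_a=\mu_1-\mu_a$. With $\mathrm{kl}$ the Bernoulli relative entropy, let

$$c(\mu)=\sum_{a\ge2}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_1)}.$$

**Network among Agents** - The gossip matrix $P$ is an irreducible $N\times N$ stochastic matrix. We write $P(i,S)=\sum_{j\in S}P(i,j)$. The *complete graph* means $P(i,j)=1/N$ for all $i,j$.

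**Agent Actions** - In each slot, every agent first plays an arm and sees an independent reward. Agent $i$ may then make one pull. Its contact is drawn independently from $P(i,\cdot)$ and answers with $O(\log(NK))$ bits, based on the contact's history up to that slot's reward. No agent may make more than $B_t$ pulls in the first $t$ slots. The sequence $B$ is nonnegative and nondecreasing, and

$$b=\liminf_{t\to\infty}\frac{B_t}{\ln\ln t}\in[0,\infty].$$

**Decentralized System** - An agent knows its ID, $N$, $K$ and $B$, and may randomize. As in [1], its history consists of its own plays, its rewards, and the answers to its own pulls. In particular, it learns nothing from being contacted.

**Performance Metric** - The regret $R_T^{(i)}$ is the sum of the gaps of the arms that agent $i$ plays in the first $T$ slots. A policy is *consistent* if $\mathbb E R_T^{(i)}=o(T^\gamma)$ for all agents, all instances and all $\gamma>0$. Its *regret ratio* on $\mu$ is

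$$\rho=\limsup_{T\to\infty}\frac{\sum_i\mathbb E R_T^{(i)}}{c(\mu)\ln T}.$$

Let $\rho^*=\rho^*(P,B)$ be the infimum of $\sup_\mu\rho$ over consistent policies. The centralized optimum is $\rho=1$ [3]. Agents that run KL-UCB in isolation obtain $\rho=N$ [4]. Thus $N/\rho^*$ is the optimal *speed-up* of the average agent.

**Broadcast Cost** - A *plan* $\sigma$ is an ordering of the agents in which the first $|\sigma|\ge1$ agents are marked as *roots*. A root has cost $\gamma_i(\sigma)=0$. Any other agent has cost

$$\gamma_i(\sigma)=\frac1{P(i,\{\text{agents that precede } i\})}\in[1,\infty].$$

This is the expected number of pulls it needs to reach a predecessor. For real $k\ge1$, define

$$\kappa_k(P)=\min\Big\{\max_i\mathbb E\gamma_i(\sigma):\ \sigma\text{ a random plan with }\mathbb E|\sigma|\le k\Big\}.$$

It is the value of a finite linear program, and it is finite because $P$ is irreducible. Finally, let $\psi(x)=(e^x-1)/x$, with $\psi(0)=1$.

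## 3. The Verify-and-Relay Algorithm

Each agent *holds* one arm, which it plays whenever it is not running a test. In each phase the roots test their held arms, and the other agents copy the outcome one at a time.

**Input Parameters** - The inputs are a budget $B$ with $b>0$ and a number $k\in[1,N]$. The matrix $P$ is not an input.

**Stages** - Put $t(s)=\lceil\exp(e^s)\rceil$. Stage $g$ consists of the slots in $(t(g^5),\,t((g+1)^5)]$. Let

$$b_g=\min\Big\{g,\ \inf_{t\ge t(g^5)}\frac{B_t}{\ln\ln t}\Big\},$$

so that $b_g\uparrow b$. In stage $g$ each agent has an *allowance* of $\lfloor b_g(g^5-(g-1)^5)\rfloor$ pulls, which it never exceeds. The allowances up to stage $g$ sum to at most $b_gg^5\le B_{t(g^5)}$, so the budget is always respected.

The algorithm starts at a stage $g_0=g_0(N,K,B)$, large enough for the steps below to fit. Until then the agents hold an arbitrary arm.

**Calibration** - To *flood* a bit, all agents pull in $g$ consecutive slots. They answer with the bit if they know it, and with $\perp$ otherwise. Each stage opens with three steps, on a fixed timetable.

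1. Every agent makes $g$ pulls, which are answered with agent IDs. The frequencies form an estimate $\widehat P$ of $P$.
2. All the counts are flooded, bit by bit.
3. If agent 1 has learned $\widehat P$, it computes $\widehat\kappa=\kappa_k(\widehat P)$. Let $\delta$ be the least multiple of $1/g$ with $\delta\ge(\widehat\kappa+g^{-1/4})/b_g$. If $\delta\le\ln g$, agent 1 draws $g$ independent plans from a law attaining $\widehat\kappa$, and an independent uniform offset $\theta\in\{0,1/g,\dots,\delta-1/g\}$. It floods $\delta$, $\theta$ and the plans.

These steps take $O(g^2)$ pulls per agent and fit within $g^3$ slots. An agent that learns everything flooded in step 3 is *active* for the stage. The others are *solo*. If agent 1 announces nothing, all agents are solo.

**Phases** - Active agents cut the interval $[g^5,(g+1)^5]$ at the points of $\theta+\delta\mathbb Z$. Solo agents cut it at the integers. Each piece $[s,s']$ defines a phase, made of the slots in $(t(s),t(s')]$. For this phase put

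$$u=e^s,\qquad u'=e^{s'},\qquad v=u'-u,\qquad n=\lceil u'\rceil.$$

**Tests** - Both tests use fresh samples only.

- *Restart.* Play every arm $gn$ times and hold the empirically best one.
- *Verify.* Play the held arm $n^4$ times, and let $y$ be its sample mean minus $1/n$. Then play each other arm until its number of plays $l$ and its sample mean $x$ satisfy
$$x<y\quad\text{and}\quad l\,\mathrm{kl}(x,y)\ge v+3\ln n.$$
Reject if some arm does not meet this condition within $n^2$ plays. Otherwise accept.

**Relay within a phase** - The $g$ plans are used cyclically, one per phase. After the first $g^3$ slots of a phase there are $N$ turns of $3Kn^4$ slots each, in the order of the plan. In its turn, an active agent does the following.

- A root runs Verify, and runs Restart if Verify rejects.
- A non-root pulls up to $n$ times, stopping when it receives an arm, which it then holds. If it receives none, it runs Restart.

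An active agent answers with its held arm if its turn in the current phase is over, and with $\perp$ otherwise. A solo agent answers $\perp$, and runs Restart after the first $g^3$ slots of each of its phases.

Since $e^{1/g}u\le u'\le gu$ and $u\ge e^{g^5}$, a phase has at least $e^u$ slots. All turns end within the first $u^{O(1)}$ of them.

### 3.1 Regret Guarantee

**Theorem 1.** *Let $0<b\le\infty$ and $k\in[1,N]$. For every irreducible $P$ and every instance, Verify-and-Relay respects the budget and has regret ratio*

$$\rho\le k\,\psi\big(\kappa_k(P)/b\big).$$

### 3.2 Discussion

The factor $k$ is the cost of repeating the exploration at $k$ roots. The factor $\psi$ is the cost of exploring in advance, since a recommendation must last until the next relay. The best choice of $k$ depends on $P$.

The load can also be shared equally. Restrict step 3 to laws under which each agent is a root with probability at most $k/N$. The same proof then gives each agent a $1/N$ share of the bound, with $\kappa_k$ replaced by the restricted minimum. On a vertex-transitive network the two minima agree, by averaging over automorphisms.

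### 3.3 Proof Sketch

The proof is in Appendix A. A held arm that is wrong with probability $O(e^{-u})$ can be played until time $e^u$ at constant cost. Verify multiplies this error probability by at most $e^{-v}$, at a regret of about $c(\mu)v$. A new root therefore needs only the arm ID, and the costs of successive roots telescope.

A relay uses about $\kappa_k$ pulls per agent, so the budget permits one relay every $\delta\approx\kappa_k/b$ units of $\ln\ln t$. Averaging over the offset gives the factor $\psi(\delta)$.

## 4. Lower Bounds

Every lower bound in this section holds for each consistent policy on each instance. It remains valid if messages have unlimited length, $P$ is known, and the agents share randomness.

### 4.1 Arbitrary Gossip Matrices

**Theorem 2.** *For $0<b<\infty$, let*

$$D(P,b)=\inf_{k\ge1}\Big\{\ln k+\frac{\kappa_k(P)}b\Big\}.$$

*Then, for every irreducible $P$,*

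$$\frac{D(P,b)}{500}\le\ln\rho^*\le D(P,b).$$

*Moreover,*

$$1+\min\Big\{\frac1{24},\frac{\kappa_1(P)}{480\,b}\Big\}\le\rho^*\le\psi\Big(\frac{\kappa_1(P)}b\Big).\tag{1}$$

*If $b=0$ then $\rho^*=N$. If $b=\infty$ then $\rho^*=1$.*

### 4.2 The Complete Graph and Expanders

Define $\Lambda(M,b)=\max_{0\le q\le1}M^q(1-qb)$. For $M>1$, differentiation gives

$$\Lambda(M,b)=\begin{cases}M(1-b),& b\le\frac{\ln M}{1+\ln M},\\[4pt] \dfrac{b\,M^{1/b}}{e\ln M},&\frac{\ln M}{1+\ln M}\le b\le\ln M,\\[8pt] 1,& b\ge\ln M.\end{cases}$$

**Theorem 3.** *On the complete graph, for all $N\ge2$ and $0<b<\infty$,*

$$\Lambda(N,b)\le\rho^*\le2e\,\Lambda(N,b).$$

*If $N\to\infty$ and $b/\ln N\to\beta\in(0,\infty)$, then $\rho^*\to\beta(e^{1/\beta}-1)$.*

**Theorem 4.** *Let $P$ be symmetric, with second largest eigenvalue at most $\lambda$, where $\lambda\ge0$. For $b<\infty$,*

$$\rho^*\ge\Lambda\Big(\frac1{\lambda+2/N},\,b\Big).$$

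### 4.3 Proof Sketch

Appendix B shows that the samples which could have influenced any one agent must, on their own, meet the Lai–Robbins requirement. Low total regret therefore forces the same samples to reach many agents quickly.

For Theorem 2 (Appendix C), we turn a policy into a broadcast scheme. We plant a rumor on randomly chosen exploratory plays and let it follow the policy's pulls during a random time window. One window need not inform everybody, since different agents may rely on different samples. It does inform most of the agents that explore, weighted by how much they explore. Everybody hears from these agents during a second, independent window.

For Theorems 3 and 4 (Appendix D), we use a potential function. On the complete graph, weight each sample by the $q$-th power of the fraction of agents it has reached, and add up. The logarithm of this sum must grow at unit rate in $\ln\ln t$. However the pulls are timed, they supply a rate of at most $qb$. The rest must come from new samples, which enter with weight only $N^{-q}$.

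## 5. Insights

**1. The Minimal Budget** - Centralized regret is attainable if and only if $B_t/\ln\ln t\to\infty$. More precisely, (1) gives the following.

**Corollary 5.** *Let $0<\varepsilon<1/24$. For every $P$, the condition $b\ge\kappa_1(P)/\varepsilon$ is sufficient for $\rho^*\le1+\varepsilon$, and the condition $b\ge\kappa_1(P)/(480\varepsilon)$ is necessary.*

**2. Benefit of Collaboration** - By Theorem 2, a sequence of systems has speed-up $\Theta(N)$ if and only if $\kappa_k(P)=O(b)$ for some bounded $k$. On the complete graph this requires $b=\Omega(\ln N)$. For fixed $b$, Theorem 3 gives a phase transition.

**Corollary 6.** *On the complete graph, for fixed $b$ and all large $N$,*

$$\frac N{\rho^*}\asymp\begin{cases}1/(1-b),&b<1,\\ \ln N,&b=1,\\ b^{-1}N^{1-1/b}\ln N,&b>1.\end{cases}$$

**3. Impact of the Gossip Matrix** - Let $P$ be the simple random walk on a connected graph of maximum degree $d$. A breadth-first ordering shows that $\kappa_1\le d$, so $\rho^*\le\psi(d/b)$ for every $N$. For example, take $b=1/2$. The ring then has speed-up at least $N/14$, whereas no policy on the complete graph has speed-up above $2$.

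The reason is that the budget counts pulls, while slots are plentiful. On the ring, an agent can wait until a neighbor is informed and then reach it in two pulls on average. On the complete graph, the early recipients must search blindly among all $N$ agents.

Large degree alone is not the obstacle. On the $d$-dimensional hypercube, order the agents by their distance from a uniformly random root. An agent at distance $j\ge1$ has cost $d/j\le2d/(j+1)$, and averaging gives $\kappa_1\le4$. In contrast, Theorem 4 shows that $d$-regular graphs with $\lambda=O(d^{-1/2})$ need $b=\Omega(\ln d)$ for a linear speed-up as $d\to\infty$.

## 6. Related Work

The model is that of [1], which extends [5]. The closest results are those of [1, 2], discussed above. Agarwal, Aggarwal and Azizzadenesheli [6] study worst-case regret with arm recommendations.

Several algorithms achieve optimal or order-optimal regret with $O(\log\log T)$ or a constant expected number of messages [7, 8, 9]. In those models an agent with news can initiate a transmission, so silence carries information. Our lower bounds concern pulls under a hard budget. Concentrating exploration at a leader, as our roots do, appears in [7]. Karpov and Zhang [10] prove round–regret trade-offs for a known horizon, all-to-all rounds and worst-case gaps.

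For a single agent, Jin et al. [11] show that an anytime batched algorithm cannot be asymptotically optimal with $O(\log\log T)$ batches, and that slightly more batches suffice. This is the closest precursor of our $\ln\ln t$ scale. It does not imply our bounds, since gossiping agents see their own rewards immediately, and it involves no network.

Some of our tools are borrowed. Verify follows double explore-then-commit [12] in estimating the candidate arm accurately before testing its rivals. Doubly exponential phases are a standard doubling trick [13]. The random offset of a geometric grid comes from online search [14]. Lemma 10 localizes the change of measure of [3].

## 7. Conclusions

At critical budgets, the value of gossip is governed by the number of pulls in an optimally timed broadcast. This quantity determines the logarithm of the optimal regret ratio on every network, up to a universal factor.

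Two questions remain. The factor $500$ in Theorem 2 is not optimized, and we do not know the exact ratio for general $P$. Also, our algorithm is designed for the limit $T\to\infty$ and has very large lower order terms. A finite-time version of the trade-off is open.

## Appendix A. Proof of Theorem 1

Constants in this appendix may depend on $N,K,P,B,k$ and $\mu$. We sample in advance a contact for every agent and slot. Let $\mathcal F$ be generated by these contacts and by the random choices of agent 1. The phases, the plans, the active agents, the pull times, and which answers are $\perp$ are all $\mathcal F$-measurable. The reward variables are independent of $\mathcal F$.

### A.1 Intermediate Results

**Lemma 7.** *For large $g$, the following hold uniformly over the phases of stage $g$.*

1. *Restart returns a suboptimal arm with probability at most $e^{-2n}$.*
2. *Verify accepts a given suboptimal arm with probability at most $2e^{-v}/n$.*
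3. *When run on arm 1, Verify rejects with probability $e^{-\Omega(n^2)}$ and has expected regret at most $(c(\mu)+o(1))(v+3\ln n)$.*

*Proof.* Hoeffding's inequality bounds the error of Restart by $Ke^{-gn\Delta_2^2/2}$. This gives the first claim.

Suppose that the held arm is suboptimal. Except with probability $e^{-2n^2}$, we have $y\le\mu_1$. Given such a $y$, the Chernoff bound shows that arm 1 meets the stopping condition at a fixed $l$ with probability at most $e^{-v}n^{-3}$. A union bound over $l\le n^2$, together with $v\le n$, gives the second claim.

Suppose that the held arm is arm 1, and fix $0<\eta<\Delta_2/2$. Except with probability $e^{-2n^2}$, we have $y\ge\mu_1-2/n\ge\mu_1-\eta$. In that case, arm $a$ meets the stopping condition at any

$$l\ge l_a:=\Big\lceil\frac{v+3\ln n}{\mathrm{kl}(\mu_a+\eta,\mu_1-\eta)}\Big\rceil$$

at which its sample mean is at most $\mu_a+\eta$. That event fails with probability at most $e^{-2l\eta^2}$. So arm $a$ is played at most $l_a+O_\eta(1)$ times in expectation. Since $l_a\le n^2$ for large $g$, rejection has probability $e^{-\Omega(n^2)}$. Sum $\Delta_al_a$ over $a$, and let $\eta\downarrow0$ after $g\to\infty$. ∎

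**Lemma 8.** *There is a constant $C$ such that, given $\mathcal F$, the arm an agent holds after its update in a phase is suboptimal with probability at most $Ce^{-u'}$.*

*Proof.* Choose $C\ge2$ so large that the claim is trivial in the initial stages, before Lemma 7 applies and $n\ge4$. Then use induction on the updates, in time order.

An agent that runs only Restart satisfies the bound by Lemma 7. An agent that copies an arm inherits the bound from its contact, whose identity is $\mathcal F$-measurable. A root enters its turn with error probability at most $Ce^{-u}$. It leaves with error probability at most

$$Ce^{-u}\cdot\frac{2e^{-v}}n+e^{-2n}\le Ce^{-u'}.\qquad∎$$

Say that calibration *succeeds* if $|\widehat P-P|\le g^{-1/3}$ entrywise and the contacts in every flooding period carry the bit to all agents. Call a stage *clean* if all agents are active and every non-root receives an arm in every phase.

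**Lemma 9.** *Calibration fails with probability $e^{-\Omega(g^{1/3})}$. On success, $\delta=\kappa_k(P)/b+o(1)$ uniformly. Stage $g$ is clean with probability $1-O(g^{-7/2})$.*

*Proof.* Let $p$ be the least positive entry of $P$. By irreducibility, each slot of an unfinished flood informs a new agent with probability at least $p$. So a flood fails with probability $e^{-\Omega(g)}$. There are $O(g)$ floods, and Hoeffding's inequality controls $\widehat P$. This proves the first claim.

On success and for large $g$, the matrices $\widehat P$ and $P$ have the same support. The finite costs $\gamma_i(\sigma)$ under the two matrices are bounded and differ by $O(g^{-1/3})$. Hence $\widehat\kappa=\kappa_k(P)+O(g^{-1/3})$, which gives the second claim. In particular $\delta=O(1)$, and all agents are active.

By Hoeffding's inequality, except with probability $e^{-\Omega(g^{1/3})}$, each agent's true cost averaged over the $g$ plans is at most $\widehat\kappa+O(g^{-1/3})$. Condition on a successful calibration, on such a list of plans, and on $\theta$. Put

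$$m=\frac{(g+1)^5-g^5}{\delta}=\Omega(g^4).$$

The stage has at most $m+2$ phases. Ignore the allowance for the moment. The numbers of pulls that an agent makes in different phases are then independent. Each is zero, or a geometric variable of mean $\gamma_i(\sigma)\le1/p$ truncated at $n$. Their sum has variance $O(m)$ and mean at most

$$(m+2+g)\big(\widehat\kappa+O(g^{-1/3})\big).$$

Since $b_g\delta\ge\widehat\kappa+g^{-1/4}$, the allowance left after calibration is at least

$$m(\widehat\kappa+g^{-1/4})(1-O(1/g))-O(g^2).$$

For large $g$ this exceeds the mean by $mg^{-1/4}/2$. By Chebyshev's inequality, the allowance is insufficient with probability $O(g^{1/2}/m)=O(g^{-7/2})$.

Finally, $n$ pulls all miss the predecessors with probability at most $(1-p)^n$. Since $n\ge e^{g^5}$, this is negligible even after a union bound over the $O(g^5)$ phases. ∎

### A.2 Proof of the Theorem

Let $T$ lie in stage $g$, so that $\ln T\ge e^{g^5}$. Each agent begins $O(g^6)$ phases by time $T$, and $\ln n=O(g^5)$ in each of them. We split the regret into four parts.

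*Plays outside the tests.* In a phase, an agent plays its old arm for $u^{O(1)}$ slots and its new arm for at most $e^{u'}+1$ slots. By Lemma 8, this costs $O(1)$ per phase.

*Unsuccessful turns of roots.* A root holds a wrong arm, or rejects arm 1, with probability at most $Ce^{-u}+e^{-\Omega(n^2)}$. Its turn lasts $u^{O(1)}$ slots, so this also costs $O(1)$ per phase.

*Restarts by other agents.* These occur only in stages that are not clean. In stage $h$, a Restart costs at most $Khn$. Successive values of $u'$ grow by a factor of at least $e^{1/h}$. For phases begun by time $T$, they are at most $\min\{e^{(h+1)^5},h\ln T\}$. By Lemma 9, the expected cost is at most

$$\sum_{h\le g}O(h^{-7/2})\,O(h^3)\min\{e^{(h+1)^5},\ln T\}=o(\ln T).$$

*Verification of arm 1.* Let $U_T$ be the value of $u'$ for the phase of agent 1 that contains $T$. Given the estimates $\widehat P$ and the phase boundaries, each plan has at most $k$ roots in expectation. The increments $v$ sum to at most $U_T$. By Lemma 7, the cost is at most

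$$(k\,c(\mu)+o(1))\,\mathbb EU_T+o(\ln T).$$

It remains to bound $\mathbb EU_T$. We always have $U_T\le g\ln T$, so a failed calibration contributes $o(\ln T)$. On success, $\ln U_T$ is at most the first point of $\theta+\delta\mathbb Z$ at or above $\ln\ln T$. The distance from $\ln\ln T$ to that point is uniform on $\{d,d+1/g,\dots,d+\delta-1/g\}$, for some $0\le d<1/g$. Its exponential therefore has mean at most $e^{1/g}\psi(\delta)$. Hence

$$\mathbb EU_T\le\big(\psi(\kappa_k(P)/b)+o(1)\big)\ln T.$$

Adding the four parts proves the theorem. ∎

## Appendix B. Tools for the Lower Bounds

### B.1 Definitions and Notations

In Appendices B–D, fix a consistent policy and an instance, with $\rho<\infty$ and $b<\infty$. Let $\mathcal T$ be a sequence of horizons along which $B_T/\ln\ln T\to b$.

A *play* is a pair $z=(j,\tau)$ of an agent and a slot. Its *weight* is $w_z=\Delta_a/c(\mu)$, where $a$ is the arm played. The *causal past* $C_i(t)$ is defined by $C_i(0)=\emptyset$ and the following rule. The set $C_i(t)$ consists of $C_i(t-1)\cup\{(i,t)\}$, together with $C_j(t-1)\cup\{(j,t)\}$ if $i$ pulls from $j$ in slot $t$.

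Let $X_i(t)$ be the weight of $C_i(t)$, and let $X(t)$ be the weight of all plays up to slot $t$. Then $X_i(t)\le X(t)$ and $\mathbb EX(t)\le(\rho+o(1))\ln t$.

### B.2 A Local Lai–Robbins Bound

**Lemma 10.** *For every agent $i$, almost surely $\liminf_t X_i(t)/\ln t\ge1$. In particular, $\rho\ge1$.*

*Proof.* Fix $t$. Sample in advance a reward $Y_{z,a}$ for every play $z$ and arm $a$. Let $\omega$ collect all other randomness, including a contact for every agent and slot. Let $H$ record the set $C_i(t)$ together with the arms and rewards of its plays.

We first compute the law of $H$ given $\omega$. Let $h=(C,(a_z,y_z)_{z\in C})$ be an attainable value. We claim that

$$\{H=h\}=\{Y_{z,a_z}=y_z\text{ for all }z\in C\}.\tag{2}$$

One inclusion is clear. For the other, compare a reward array that produces $h$ with any array in the right-hand event. If $(j,\tau)\in C$ and $\tau>1$, then $(j,\tau-1)\in C$. If in addition $j$ pulled from $j'$ in slot $\tau-1$, then $(j',\tau-1)\in C$. By induction on $\tau$, for every $(j,\tau)\in C$ the two arrays give the same set $C_j(\tau-1)$ and the same history of $j$ up to its reward in slot $\tau$. Applying this to $(i,t)$, and to the contact of $i$ in slot $t$ if there is one, proves (2). So likelihood ratios of $(\omega,H)$ are products over the plays in $C_i(t)$.

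Fix $a\ge2$ and $0<\eta<1$. Let $\nu$ be the number of plays of arm $a$ in $C_i(t)$, and put

$$m=\frac{(1-\eta)\ln t}{\mathrm{kl}(\mu_a,\mu_1)},\qquad E=\{\nu\le m\}.$$

Let $\mathbb P'$ be the law under which the mean of arm $a$ is raised to some $\mu'\in(\mu_1,1)$. On $E$, agent $i$ itself plays arm $a$ at most $m$ times. Consistency and Markov's inequality give $\mathbb P'(E)\le t^{-1+o(1)}$.

Let $\ell(y)$ be the log-likelihood ratio of $\mathrm{Ber}(\mu_a)$ to $\mathrm{Ber}(\mu')$. Let $Z$ be the sum of $\ell$ over the $\nu$ rewards. For $\theta>0$, put

$$\varphi(\theta)=\ln\mathbb E_{y\sim\mathrm{Ber}(\mu_a)}e^{\theta\ell(y)}\ge0.$$

By (2), $\mathbb E[e^{-Z}1_E]=\mathbb P'(E)$. Also by (2), $e^{\theta Z-\nu\varphi(\theta)}$ is the likelihood ratio for a tilted Bernoulli law on arm $a$, so it has mean one. Hölder's inequality now gives

$$\mathbb P(E)^{1+\theta}\le\big(\mathbb E[e^{-Z}1_E]\big)^\theta\,\mathbb E[e^{\theta Z}1_E]\le\mathbb P'(E)^\theta e^{m\varphi(\theta)}.$$

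As $\theta\downarrow0$, we have $\varphi(\theta)/\theta\to\mathrm{kl}(\mu_a,\mu')$. Choose $\mu'$ and $\theta$ so that $m\varphi(\theta)\le\theta(1-\eta/2)\ln t$. Then $\mathbb P(E)$ decays polynomially in $t$.

Apply the Borel–Cantelli lemma along powers of two, and use that $\nu$ is nondecreasing in $t$. Letting $\eta\downarrow0$ gives $\liminf\nu/\ln t\ge1/\mathrm{kl}(\mu_a,\mu_1)$ almost surely. Summing over arms proves the first claim. Fatou's lemma gives $\rho\ge1$. ∎

## Appendix C. Proof of Theorem 2

### C.1 From Rumor Processes to Plans

A *controlled rumor process* has a bounded number of steps and starts with nobody informed. At each step, a controller that sees the past and may randomize does one of two things. It *seeds* an agent, which informs that agent, or it orders an agent $i$ to pull. The contact has conditional law $P(i,\cdot)$, and $i$ becomes informed if the contact is informed.

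**Lemma 11.** *Suppose that such a process informs everybody with probability at least $p>0$, and that each agent makes at most $Q$ pulls in expectation. If the expected number of seeds is at most $k$, then $\kappa_{k/p}(P)\le Q/p$. If there is never more than one seed, then $\kappa_1(P)\le Q/p$.*

*Proof.* On the event $E$ that everybody is informed, form a plan $\sigma$ as follows. The seeded agents are the roots, and the others follow in the order in which they were informed. Let $I_l$ be the informed set before step $l$. A non-root that is informed at step $l$ has all of $I_l$ among its predecessors. With the convention $0/0=0$,

$$\mathbb E[\gamma_i(\sigma)1_E]\le\sum_l\mathbb E\,\frac{1\{i\text{ pulls at step }l\text{ and its contact lies in }I_l\}}{P(i,I_l)}\le Q.$$

The law of $\sigma$ given $E$ proves both claims. ∎

### C.2 From Policies to Rumor Processes

**Proposition 12.** *Let $0<b<\infty$.*

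1. *If $\rho<25/24$, then $\kappa_1(P)\le480\,b\,(\rho-1)$.*
2. *With $k=11\rho\ln(11\rho)$, we have $\kappa_k(P)\le8b\ln(8\rho)$.*

*Proof.* Fix $r>1$, and put $u_n=r^n$ and $t_n=\lceil e^{u_n}\rceil$. For $T\in\mathcal T$, let $m$ be the largest integer with $t_{m+1}\le T$. Below, $o(1)$ refers to $T\to\infty$ along $\mathcal T$.

In a *trial*, the controller draws $n$ uniformly from $\{1,\dots,m\}$ and privately simulates the policy up to slot $t_n$. It then continues the simulation up to slot $t_{n+1}$. In this window, each pull of the policy is carried out as a pull of the rumor process, in order of agent ID within a slot. The rumor has no effect on the simulated policy. Each agent's expected number of pulls in a trial is at most

$$B_T/m=b\ln r+o(1).$$

Call the plays in $(t_n,t_{n+1}]$ *fresh*. Agent $i$ *hears* the fresh plays that lie in $C_i(t_{n+1})$. Their weight is at least $X_i(t_{n+1})-X(t_n)$. If $i$ hears a play whose author was informed when making it, then $i$ ends the trial informed.

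We run two independent trials and place seeds only in the first. Let $I$ be the informed set after the first trial. Let $x$ be the weight of the fresh plays in the second trial that are made by agents outside $I$. We use the following observation twice:

$$\text{if all agents hear weight at least }h\text{ in the second trial and }x<h,\text{ then all are informed.}\tag{3}$$

*Part 1.* Take $\rho-1<\varepsilon\le1/24$, a small $\eta>0$, and $r=1+24\varepsilon\le2$. Call a trial *good* if, for both $j=n$ and $j=n+1$,

$$X(t_j)\le(1+4\varepsilon)u_j\qquad\text{and}\qquad\min_iX_i(t_j)\ge(1-\eta)u_j.$$

By Lemma 10 and bounded convergence, $\mathbb E(1-X(t_j)/u_j)^+\to0$ as $j\to\infty$. Hence

$$\limsup_j\mathbb E\big(X(t_j)/u_j-1\big)^+\le\rho-1<\varepsilon.$$

Markov's inequality and Lemma 10 show that, for large $T$, a trial is good with probability at least $1/2$.

Measure the weights in each trial in units of its own $u_n$. In a good trial, the total fresh weight is at most

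$$r(1+4\varepsilon)-(1-\eta)\le F:=32\varepsilon+\eta.$$

Every agent hears weight at least

$$r(1-\eta)-(1+4\varepsilon)\ge h:=20\varepsilon-2\eta.$$

Draw an independent $\xi$, uniform on $(0,F]$. In the first trial, seed the author of the play at which the cumulative fresh weight first reaches $\xi$, if there is such a play. This uses at most one seed.

Condition on two good trials, so that only $\xi$ is random. Each agent belongs to $I$ with probability at least $h/F$. Hence $\mathbb Ex\le F-h$. By (3) and Markov's inequality, the overall probability of informing everybody is at least

$$\frac14\Big(1-\frac{F-h}h\Big),$$

which tends to $1/10$ as $\eta\downarrow0$. The two trials use at most $48b\varepsilon+o(1)$ pulls per agent in expectation. Lemma 11 gives $\kappa_1(P)\le480b\varepsilon$. Let $\varepsilon\downarrow\rho-1$.

*Part 2.* Take $r=8\rho$, and measure the weights in each trial in units of its own $u_{n+1}$. The expected fresh weight is at most $\rho+o(1)$. Now call a trial good if

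$$X(t_n)\le4\rho u_n=\tfrac12u_{n+1}\qquad\text{and}\qquad\min_iX_i(t_{n+1})\ge\tfrac78u_{n+1}.$$

This has probability at least $3/4-o(1)$. In a good trial every agent hears weight at least $h=3/8$.

Let $\alpha=\frac83\ln(11\rho)$. In the first trial, each fresh play of normalized weight $w$ seeds its author independently with probability $1-e^{-\alpha w}$. The expected number of seeds is at most $\alpha\rho+o(1)$.

Given a good first trial, each agent lies outside $I$ with probability at most $e^{-\alpha h}=1/(11\rho)$. The second trial is independent of the first, so

$$\mathbb E\big[x\,1\{\text{the first trial is good}\}\big]\le\tfrac1{11}+o(1).$$

By (3) and Markov's inequality, everybody is informed with probability at least

$$\tfrac9{16}-\tfrac8{33}-o(1)>0.3.$$

The two trials use at most $2b\ln(8\rho)+o(1)$ pulls per agent in expectation. Lemma 11 and monotonicity in $k$ give $\kappa_{4\alpha\rho}(P)\le8b\ln(8\rho)$. Finally, $4\alpha\rho\le11\rho\ln(11\rho)$. ∎

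### C.3 Proof of the Theorem

The upper bounds follow from Theorem 1 and $\psi(x)\le e^x$. Values $k>N$ do not affect $D$, since $\kappa_N=0$. The lower bound in (1) is part 1 of Proposition 12.

If $\rho<25/24$, then

$$D(P,b)\le\frac{\kappa_1(P)}b\le480(\rho-1)\le500\ln\rho.$$

Otherwise, part 2 and the inequality $\ln y\le y/e$ give

$$D(P,b)\le(1+1/e)\ln(11\rho)+8\ln(8\rho)\le10\ln\rho+20\le500\ln\rho.$$

The last step uses $490\ln(25/24)>20$.

The case $b=\infty$ follows from Theorem 1 with $k=1$ and Lemma 10. For $b=0$, apply Lemma 13 below with $f(S)=|S|/N$ and $M=q=N$. This gives $\rho\ge N$, which isolated agents attain. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 A Potential Bound

Within each slot, process first the plays and then the pulls, in order of agent ID. Give each play $z=(j,\tau)$ a *reach* $S_z$, initially $\{j\}$. Whenever an agent subsequently pulls from a member of $S_z$, add that agent to $S_z$. If $z\in C_i(t)$, then $i\in S_z$ at the end of slot $t$.

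We need two facts. First, define

$$G(T)=\sum_{t=2}^T\frac{X(t)-X(t-1)}{\ln t}=\frac{X(T)}{\ln T}-\frac{X(1)}{\ln2}+\int_2^T\frac{X(\lfloor t\rfloor)}{t\ln^2t}\,dt.$$

Then $G\ge0$ and $\mathbb EG(T)\le(\rho+o(1))\ln\ln T$. By Fatou's lemma,

$$\rho\ge\mathbb E\Big[\liminf_{T\in\mathcal T}\frac{G(T)}{\ln\ln T}\Big].\tag{4}$$

Second, suppose that each pull carries a uniformly bounded increment. Suppose also that its conditional mean, just before the contact is drawn, is at most $q/N$, where $q\ge0$. There are at most $NB_T$ pulls by time $T$. The strong law for bounded martingale differences shows that, almost surely along $\mathcal T$,

$$\text{the increments up to time }T\text{ sum to at most }(qb+o(1))\ln\ln T.\tag{5}$$

In the pathwise arguments below, the $o(1)$ and $O(1)$ terms may depend on the sample path.

**Lemma 13.** *Let $q\ge0$ and $M>0$. Suppose that a function $f$ on nonempty sets of agents satisfies*

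$$f(S)\ge\frac{|S|}N,\qquad f(\{j\})\le\frac1M,\qquad P(i,S)\big(f(S\cup\{i\})-f(S)\big)\le\frac qNf(S)$$

*for all $S$, all $j$ and all $i\notin S$. Then $\rho\ge M(1-qb)$.*

*Proof.* Let $W=\sum_zw_zf(S_z)$, where the sum is over the plays made so far. By the first condition and Lemma 10, almost surely

$$W(t)\ge\frac1N\sum_iX_i(t)\ge(1-o(1))\ln t.$$

We track $\ln(1+W)$. By the second condition, the plays of slot $t$ increase it by at most

$$\frac{X(t)-X(t-1)}{M(1+W(t-1))}.$$

A pull changes it by a bounded amount, because $f$ takes finitely many positive values. By the third condition and $\ln(1+x)\le x$, this change has conditional mean at most $q/N$. By (5), almost surely along $\mathcal T$,

$$\ln\ln T\le(1+o(1))\frac{G(T)}M+(qb+o(1))\ln\ln T+O(1).$$

Now apply (4). ∎

### D.2 Proof of Theorem 3

*Lower bound.* For $0\le q\le1$, take $f(S)=(|S|/N)^q$ and $M=N^q$. We have $P(i,S)=|S|/N$, and concavity gives $(s+1)^q-s^q\le qs^{q-1}$. So Lemma 13 applies, and $\rho\ge\Lambda(N,b)$.

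*Upper bound.* Fix $0\le x\le\ln N$, and let

$$k=\min\{N,\lceil Ne^{-x}+1/2\rceil\}\le2Ne^{-x}.$$

If $k=N$, then $\kappa_k=0$. Otherwise, a uniformly random ordering with $k$ roots gives

$$\kappa_k\le\sum_{j=k}^{N-1}\frac1j\le\ln\frac N{k-1/2}\le x.$$

By Theorem 1, $\rho^*\le2Ne^{-x}\psi(x/b)$. In the first regime of $\Lambda$, take $x=b/(1-b)$, which gives $\rho^*\le2eN(1-b)$. In the other two, take $x=\ln N$. This gives $\rho^*\le2bN^{1/b}/\ln N$ in the second regime and $\rho^*\le2\psi(1)<2e$ in the third.

*Exact limit.* Since $\kappa_1\le1+\ln N$, Theorem 1 gives $\limsup\rho^*\le\psi(1/\beta)$. We prove that, for every $\eta>1/N$,

$$\rho\ge\frac1{1+2\eta}\,\psi\Big(\frac{\ln(\eta N)}{1+b}\Big).\tag{6}$$

Taking $\eta=1/\ln N$ then completes the proof.

Put $Y=1+X$. Define $\tau_0=3$ and

$$\tau_{n+1}=\max\big\{\tau_n+1,\ \lceil e^{(1+2\eta)Y(\tau_n)}\rceil\big\}.$$

By Lemma 10, almost surely $\ln\tau_{n+1}=(1+2\eta+o(1))Y(\tau_n)$. During the window $(\tau_n,\tau_{n+1}]$, let

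$$V=Y(\tau_n)+\sum_zw_z|S_z|,$$

where the sum is over the plays made so far in that window.

The ratio $V/Y$ starts at $1$ and is always at least $1$. A play adds the same amount to $V$ and $Y$, so it cannot increase the ratio. A pull increases $\ln V$ by at most $\ln2$, with conditional mean at most $1/N$. For large $n$, Lemma 10 shows that at the end of the window

$$V\ge\sum_i\big(X_i(\tau_{n+1})-X(\tau_n)\big)\ge\eta NY(\tau_n).$$

So the increments of $\ln V$ at the pulls of this window sum to at least

$$\ln(\eta N)-\ln\frac{Y(\tau_{n+1})}{Y(\tau_n)}.$$

Let $\tau_m\le T<\tau_{m+1}$. Sum over $n\le m-2$, and use (5) together with $Y(\tau_{m-1})\le\ln\tau_m\le\ln T$. Almost surely along $\mathcal T$,

$$m\ln(\eta N)\le(1+b+o(1))\ln\ln T.\tag{7}$$

Now put $s_n=\ln\ln\tau_n$, and let $d_n=\min\{s_{n+1},\ln\ln T\}-s_n$ for $n\le m$. A change of variables in the formula for $G$ gives

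$$G(T)\ge\int_{s_0}^{\ln\ln T}Y(\lfloor\exp(e^s)\rfloor)\,e^{-s}\,ds-O(1).$$

On $[s_n,s_n+d_n]$, the integrand is at least $(1-o(1))e^{s_{n+1}-s}/(1+2\eta)$. Therefore

$$G(T)\ge\frac{1-o(1)}{1+2\eta}\sum_{n=0}^m(e^{d_n}-1)-O(1).$$

Let $d=\sum_nd_n=\ln\ln T-s_0$. By Jensen's inequality, the last sum is at least $d\,\psi(d/(m+1))$. Since $\psi$ is increasing, (7) and (4) give (6). ∎

### D.3 Proof of Theorem 4

Fix $0<q\le1$. The case $q=0$ is Lemma 10. Define

$$f(S)=\max\ \frac{|S|+m}N\prod_{l=1}^m\frac{p_l}{p_l+q/N},\qquad p_l=P\big(i_l,\,S\cup\{i_1,\dots,i_{l-1}\}\big).$$

The maximum is over all $m\ge0$ and all sequences $i_1,\dots,i_m$ of distinct agents outside $S$.

The empty sequence gives $f(S)\ge|S|/N$. Sequences that start with $i$ give

$$f(S)\ge\frac{P(i,S)}{P(i,S)+q/N}\,f(S\cup\{i\}),$$

which is the third condition of Lemma 13. It remains to bound $f(\{j\})$.

Take any sequence for $S=\{j\}$. We may assume that all $p_l$ are positive. For every set $A$ of agents, the spectral assumption gives

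$$\mathbf 1_A^{\top}P\mathbf 1_A\le|A|^2/N+\lambda|A|.$$

Put $a=1+\lambda N$ and $p_l^*=(l+a)/N$. By the symmetry of $P$, for every $1\le l\le m$,

$$\sum_{h=1}^lp_h\le\frac{(l+1)^2+\lambda N(l+1)}{2N}=\frac{(l+1)(l+a)}{2N}\le\sum_{h=1}^lp_h^*.\tag{8}$$

The function $\phi(p)=\ln(1+q/(Np))$ is convex and decreasing. Hence the numbers $-\phi'(p_l^*)$ are positive and decrease with $l$. Convexity, summation by parts and (8) give

$$\sum_{l=1}^m\big(\phi(p_l)-\phi(p_l^*)\big)\ge\sum_{l=1}^m\big(-\phi'(p_l^*)\big)(p_l^*-p_l)\ge0.$$

Using $1+qx\ge(1+x)^q$ for $x\ge0$, we obtain

$$\prod_{l=1}^m\frac{p_l}{p_l+q/N}\le\prod_{l=1}^m\Big(1+\frac q{l+a}\Big)^{-1}\le\Big(\frac{1+a}{m+1+a}\Big)^q.$$

Since $m+1\le N$ and $q\le1$, it follows that

$$f(\{j\})\le\max_{0\le m<N}\frac{(m+1)^{1-q}(1+a)^q}N\le\Big(\lambda+\frac2N\Big)^q.$$

Lemma 13 gives $\rho\ge(\lambda+2/N)^{-q}(1-qb)$. Maximizing over $q$ proves the theorem. ∎
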